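# Optimal Privacy Amplification by Unbiased Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Releasing a sample in place of a privately computed parameter can improve privacy. Imola and Chaudhuri showed that for independent Bernoulli sampling, the improvement disappears as the dimension grows. We determine how much can be gained by any other unbiased sampler. Suppose the parameter ranges over the convex hull of a $d$-dimensional alphabet, shrunk by a factor $\lambda$. We prove that the smallest possible ratio of output to input Rényi privacy loss, as the latter tends to zero, is exactly
$$\frac{(d+1)\lambda^2}{(d-1)\lambda+2}.$$
The proof also gives a sharp lower bound on the strong data processing constant of a Markov chain in terms of its spectrum. At every fixed privacy level, we find the optimal amplification as $d\to\infty$. For Bernoulli marginals, we find the threshold at which independent coins stop being asymptotically optimal.

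## 1 Introduction

Differential privacy is obtained by adding noise, and noise costs accuracy. It is therefore useful to account for randomness that a learning pipeline already contains. Results of this kind are called privacy amplification, and they are known for subsampling, iteration and mixing (Feldman et al., 2018; Balle et al., 2019).

Imola and Chaudhuri (2021) studied amplification by sampling. A black-box private algorithm computes $\theta\in[c,1-c]^d$, and only independent coin flips with biases $\theta_i$ are released. They proved that almost no amplification occurs when $d$ is large, and they suggested looking at other sampling procedures.

In applications such as randomized sparsification, the basic requirement is that the sample have mean $\theta$. The coins could be dependent, or the sample could be a category, a sparse vector or a matching. We ask how much amplification is possible when unbiasedness is the only requirement.

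We give three results. First, in Section 3, we prove a lower bound for every alphabet and every unbiased sampler. In the high-privacy limit, categorical sampling attains it in every dimension. Second, in Section 4.1, we find the optimum in high dimension for every fixed Rényi order, privacy level and number of samples. In particular, dependent coins reduce a small privacy loss to a $1-2c$ fraction of its value in all dimensions, and no sampler achieves a smaller dimension-free constant. Third, in Section 4.2, we locate the value of $d(1-2c)$ beyond which dependence helps. Section 5 evaluates the bounds.

## 2 Preliminaries

**Unbiased Sampling Process.** An *alphabet* is a finite set $\mathcal Y$ that affinely spans $\mathbb R^d$. Fix $o\in\operatorname{conv}\mathcal Y$ and $\lambda\in(0,1)$. The allowed parameters are
$$\theta=(1-\lambda)o+\lambda x,\qquad x\in\operatorname{conv}\mathcal Y,$$
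and we index them by $x$.

**Definition 1** (Unbiased sampler). An unbiased sampler is a Markov kernel $K$ that assigns to each $x$ a distribution $K_x$ on $\mathcal Y$ with mean $(1-\lambda)o+\lambda x$.

The *cube* is the case $\mathcal Y=\{\pm1\}^d$, $o=0$. After relabeling, this is the setting of Imola and Chaudhuri with $\lambda=1-2c$. We write $B$ for their sampler, whose coordinates are independent.

When $\mathcal Y$ is the vertex set of a simplex and $o$ is its centroid, the only unbiased sampler is *categorical sampling*. It draws one of $d+1$ symbols from a distribution whose probabilities are all at least $(1-\lambda)/(d+1)$.

**Rényi Divergence and Rényi DP.** Fix $\alpha>1$, and let $R_\alpha$ be the Rényi divergence. We use two $f$-divergences:
$$H(P,Q)=e^{(\alpha-1)R_\alpha(P,Q)}-1,\qquad \Delta(P,Q)=\int\frac{(dP-dQ)^2}{2(dP+dQ)}.$$
Both are jointly convex and satisfy data processing. Let $r_\alpha(p)=R_\alpha(\mathrm{Bern}(p),\mathrm{Bern}(1-p))$.

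A pair $P,Q$ is *admissible* if $R_\alpha(P,Q)\le\varepsilon$ and $R_\alpha(Q,P)\le\varepsilon$. These are the pairs that an $(\alpha,\varepsilon)$-RDP algorithm can produce on neighboring databases (Mironov, 2017).

**Problem Setup.** Let $PK^k$ be the law of $k$ independent samples from $K_x$, where $x\sim P$ is drawn once.

**Definition 2** (Amplification). Set
$$\mathrm{Post}_{K,k}(\varepsilon)=\sup_{P,Q\text{ admissible}}R_\alpha(PK^k,QK^k),\qquad L_{K,k}=e^{(\alpha-1)\mathrm{Post}_{K,k}(\varepsilon)}-1.$$
We omit $k$ when it is $1$. The *amplification factor* is $\eta(K)=\liminf_{\varepsilon\to0}\mathrm{Post}_K(\varepsilon)/\varepsilon$. Smaller values mean more amplification.

For $|u|<1$, let
$$\varphi(u)=\tfrac12\left[(1+u)^\alpha(1-u)^{1-\alpha}+(1-u)^\alpha(1+u)^{1-\alpha}\right]-1,$$
so that $e^{(\alpha-1)r_\alpha(p)}=1+\varphi(1-2p)$. Given $\varepsilon>0$, define $h$, $\tau\in(0,1)$, $a$ and $\Gamma$ by
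$$h=e^{(\alpha-1)\varepsilon}-1=\varphi(\tau),\qquad a=2\alpha(\alpha-1)\tau^2,\qquad \Gamma=\tau\varphi'(\tau).$$
Post-processing invariance says that $L_{K,k}\le h$.

## 3 Single Sample Amplification

Define
$$F_d(t)=\frac{(d+1)t^2}{(d-1)t+2}.$$
This function is increasing and convex on $[0,1]$.

**Theorem 1.** *For every $d$-dimensional alphabet and every unbiased sampler $K$, there are $x,x'$ with $\Delta(K_x,K_{x'})\ge F_d(\lambda)$. Consequently, for all $\alpha>1$ and $p\in(0,\frac12)$,*
$$\mathrm{Post}_K(r_\alpha(p))\ \ge\ r_\alpha\!\left(\tfrac12-(\tfrac12-p)\sqrt{F_d(\lambda)}\right),$$
*and $\eta(K)\ge F_d(\lambda)$. Categorical sampling has $\eta(K)=F_d(\lambda)$.*

The optimal factor is $\lambda^2$ for $d=1$, has order $\min\{d\lambda^2,\lambda\}$ in general, and increases to $\lambda$. For the proof, we draw two contact points of the smallest ellipsoid containing the alphabet. Unbiasedness forces the sample to correlate with the point that generated it. A sharp moment inequality turns that correlation into distinguishability.

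The eigenfunctions of a Markov chain embed it as a sampler of this kind, so the argument has a spectral form. Let $\eta_{\rm KL}(K)=\sup \mathrm{KL}(PK\|QK)/\mathrm{KL}(P\|Q)$ be the strong data processing constant.

**Corollary 1.** *Let $K$ be a square stochastic matrix, and remove one copy of $1$ from its spectrum. Let $\lambda_1,\dots,\lambda_d$ be any sub-multiset of the remaining eigenvalues that is closed under complex conjugation. Then*
$$\eta_{\rm KL}(K)\ \ge\ F_d\!\left(\frac{|\lambda_1+\dots+\lambda_d|}{d}\right).$$

The case $d=1$ is the classical bound $\eta_{\rm KL}\ge\lambda_1^2$. The Potts channel on $d+1$ symbols keeps its input with probability $\lambda$ and otherwise outputs a uniform symbol. Its constant is $F_d(\lambda)$ (Gu and Polyanskiy, 2020, Appendix A). It therefore has the smallest constant among stochastic matrices of any size in which $\lambda\in(0,1)$ has multiplicity $d$.

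## 4 Amplification Lower and Upper Bounds at a Fixed Privacy Level

### 4.1 Bounds for Every Alphabet

The *erasure sampler* draws, with probability $\lambda$, from a distribution on $\mathcal Y$ with mean $x$. Otherwise it draws from a fixed distribution with mean $o$. It is unbiased, and in high dimension it is optimal for every alphabet.

**Theorem 2.** *Let $\gamma=1-(1-\lambda)^k$. The erasure sampler has $L_{K,k}\le\gamma h$. Every unbiased sampler on a $d$-dimensional alphabet has*
$$L_{K,k}\ge\gamma h-11\,\Gamma k\,d^{-1/3}.$$

For Bernoulli marginals in $[c,1-c]^d$, this gives
$$\lim_{d\to\infty}\ \inf_K\ \mathrm{Post}_{K,k}(\varepsilon)=\frac1{\alpha-1}\log\left((2c)^k+\big(1-(2c)^k\big)e^{(\alpha-1)\varepsilon}\right).$$
For independent coins, the limit is $\varepsilon$ (Imola and Chaudhuri, 2021, Theorem 2).

### 4.2 Cases Where Independent Coins Are Optimal

On the cube, the privacy cost of a very small bias is quadratic for independent coins and linear for erasure. An optimal sampler uses independent coins until the marginal costs agree, and supplies the remaining bias by erasure. Let
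$$\kappa_*=\frac h{2a},\qquad \Psi(\kappa)=\begin{cases}a\kappa^2,&\kappa\le\kappa_*,\\ h\kappa-h^2/(4a),&\kappa>\kappa_*.\end{cases}$$

**Theorem 3.** *Fix $\alpha$ and $\varepsilon$. Let $d\to\infty$, with $\lambda=\lambda_d$ satisfying $\liminf d\lambda>0$. On the cube,*
$$\inf_K L_K=(1+o(1))\,\Psi(d\lambda)/d.$$
*If $d\lambda\to\kappa<\infty$, then $dL_B\to a\kappa^2$. In that case, independent coins are asymptotically optimal if and only if $\kappa\le\kappa_*$.*

As $\varepsilon\to0$, the threshold $\kappa_*$ tends to $1/2$.

Dependence does have a price. All unbiased samplers on the cube have the same mean squared error, but they distribute it differently among directions. Let $g(y)=\frac1d\sum_i y_i$, and suppose $g$ has variance at most $\sigma^2/d$ under $K_{\mathbf 1}$ and $K_{-\mathbf 1}$. Its means are $\pm\lambda$, so Cauchy–Schwarz gives
$$\Delta(K_{\mathbf 1},K_{-\mathbf 1})\ \ge\ \frac{(2\lambda)^2}{2(\mathbb E_{K_{\mathbf 1}}g^2+\mathbb E_{K_{-\mathbf 1}}g^2)}\ \ge\ \frac{d\lambda^2}{d\lambda^2+\sigma^2}.\tag{1}$$
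By Lemma 1 in Appendix B, this is also a lower bound on $\eta(K)$. A factor bounded away from $1$ thus requires variance $\Omega(d\lambda^2)$ in some unit direction.

## 5 Validation

**Setup.** We evaluate the closed-form bounds on $\eta$ at $c=0.3$, so $\lambda=0.4$. For independent coins we use (1) with $\sigma^2=1-\lambda^2$. Lower bounds are rounded down.

| $d$ | 1 | 2 | 5 | 15 | 100 |
|---|---|---|---|---|---|
| Every sampler, at least | 0.160 | 0.200 | 0.266 | 0.336 | 0.388 |
| Erasure sampler, at most | 0.400 | 0.400 | 0.400 | 0.400 | 0.400 |
| Independent coins, at least | 0.160 | 0.275 | 0.487 | 0.740 | 0.950 |

**Results.** Erasure beats independent coins already at $d=5$. At $d=100$ it is within $0.012$ of the best factor for any sampler on any alphabet.

## 6 Conclusion

We have determined the best amplification factor of unbiased sampling in each dimension, and the best amplification at each fixed privacy level in high dimension. We have not found the exact optimum for a prescribed alphabet, such as the cube, at finite $d$. Any guarantee that beats our lower bounds must give up unbiasedness or assume more about the private algorithm.

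## Overview

Appendix A discusses related work, and Appendix B contains the proofs.

## A Related Work

Work on amplification by post-processing usually fixes the channel. Balle et al. (2019) treat mixing conditions, and the upper bound in Theorem 2 is the standard argument for a Doeblin condition. Grosse et al. (2025) and Vandenbroucque et al. (2026) bound the Rényi contraction of a given channel. Pierquin et al. (2026) study samples from private linear generators. Imola and Chaudhuri (2021) fix $K=B$. Our lower bounds hold for all unbiased channels.

Optimization over unbiased channels appears in local privacy. The closest work is Duchi et al. (2014), who minimize worst-case mutual information or the pure local privacy parameter. For nested cubes, independent coins are optimal under their mutual information criterion. Theorem 3 shows that amplification has a different answer. Asi et al. (2022) minimize variance under local privacy, and Asoodeh (2026) studies dependence among locally private samples. Our samplers need not be locally private.

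In information theory, the bound $\eta_{\rm KL}\ge\lambda_1^2$ follows from the comparison with maximal correlation (Ahlswede and Gács, 1976). Ordentlich and Polyanskiy (2020) reduce contraction constants to binary inputs. We know of no earlier form of Corollary 1 for general $d$. The weights in Lemma 2 are suggested by the usual proof of Jung's theorem. The test in Theorem 2 is an inner-product test of the kind used in tracing attacks (Dwork et al., 2015).

## B Proofs

For two distributions $P_0,P_1$, write $M=(P_0+P_1)/2$ and $z=(dP_0-dP_1)/(dP_0+dP_1)$. Then $\Delta(P_0,P_1)=\mathbb E_Mz^2$ and $\mathrm{TV}(P_0,P_1)=\mathbb E_M|z|$.

**Lemma 1.** *The function $\varphi$ is a power series in $u^2$ with nonnegative coefficients and leading term $2\alpha(\alpha-1)u^2$. Admissible pairs satisfy $\mathrm{TV}^2\le\Delta\le\tau^2$. For any $x,x'$, taking $P_0=K_x^{\otimes k}$ and $P_1=K_{x'}^{\otimes k}$,*
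$$L_{K,k}\ \ge\ \mathbb E_M\varphi(\tau z)\ \ge\ \varphi\big(\tau\sqrt{\Delta(P_0,P_1)}\big)\ \ge\ a\,\Delta(P_0,P_1).\tag{2}$$
*In particular, $\eta(K)\ge\Delta(K_x,K_{x'})$.*

*Proof.* With $\xi=2(\alpha-1)\operatorname{artanh}u$, we have $1+\varphi(u)=\cosh\xi+u\sinh\xi$. This gives the first claim, and shows that $\varphi(\sqrt{\cdot}\,)$ is convex and increasing.

Every pair satisfies $\frac12[H(P_0,P_1)+H(P_1,P_0)]=\mathbb E_M\varphi(z)$. For an admissible pair, Jensen's inequality then gives $\varphi(\sqrt\Delta)\le h=\varphi(\tau)$. Also $\mathrm{TV}^2\le\Delta$ by Cauchy–Schwarz.

For (2), put masses $(1\pm\tau)/2$ on $x,x'$ in the two possible orders. This pair is admissible, and its outputs are $(1\pm\tau z)M$. Averaging $H$ over the two directions gives the first inequality. The others follow from Jensen's inequality and the power series. Letting $\tau\to0$ gives the last claim. ∎

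**John's theorem** (John, 1948). After an invertible affine change of coordinates, $\mathcal Y$ lies in the Euclidean unit ball, and there is a random unit vector $X\in\mathcal Y$ with
$$\mathbb EX=0,\qquad \mathbb EXX^\top=I/d.\tag{3}$$
Affine changes preserve Definition 1. We use these coordinates for Theorems 1 and 2.

*Proof (of Theorem 1).* Let $Y\sim K_X$. Since $|Y|\le1$ and $K$ is unbiased,
$$\mathbb E\big|\mathbb E[X\mid Y]\big|\ \ge\ \mathbb E\langle X,Y\rangle=\mathbb E\langle X,(1-\lambda)o+\lambda X\rangle=\lambda.$$
Lemma 2 below gives $x,x'$ with $\Delta(K_x,K_{x'})\ge F_d(\lambda)$. Both privacy lower bounds now follow from Lemma 1.

Categorical sampling can be performed by drawing a symbol from $x$ and passing it through the Potts channel. For any $f$-divergence, the contraction coefficient of a finite channel is unchanged when both inputs are restricted to two common symbols (Ordentlich and Polyanskiy, 2020, Theorem 2). We apply this to $\Delta$.

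For inputs $(s_1,1-s_1)$ and $(s_2,1-s_2)$, let $u=(s_1+s_2)(2-s_1-s_2)\le1$ and $\zeta=2(1-\lambda)/(d+1)$. The ratio of output to input divergence is
$$\frac{\lambda^2(\lambda+\zeta)u}{\lambda^2u+2\lambda\zeta+\zeta^2}\ \le\ \frac{\lambda^2}{\lambda+\zeta}=F_d(\lambda).$$
Hence admissible pairs satisfy $\Delta(PK,QK)\le F_d(\lambda)\tau^2$.

All output probabilities are at least $\zeta/2$, and those of $PK$ and $QK$ differ by at most $\tau$. Taylor expansion therefore gives
$$H(PK,QK)=(2\alpha(\alpha-1)+O(\tau))\,\Delta(PK,QK),$$
uniformly over admissible pairs. Since $h\sim2\alpha(\alpha-1)\tau^2$ as $\varepsilon\to0$, we get $\eta(K)\le F_d(\lambda)$. ∎

*Proof (of Corollary 1).* Let $K$ act on real functions modulo constants. By the real Jordan form, it has a $d$-dimensional invariant subspace with eigenvalues $\lambda_1,\dots,\lambda_d$. Lifting a basis gives a map $f$ from states to $\mathbb R^d$ whose image affinely spans, with
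$$\sum_jK_{ij}f(j)=Af(i)+q,\qquad \operatorname{tr}A=\textstyle\sum_l\lambda_l.$$
An affine change of coordinates preserves the trace, so we may apply John's theorem to the image of $f$.

Choose one state above each value of $X$, and let $Y$ be the next state of the chain. By (3),
$$\mathbb E\big|\mathbb E[X\mid Y]\big|\ge|\mathbb E\langle X,f(Y)\rangle|=|\operatorname{tr}A|/d.$$
Lemma 2 gives rows with $\Delta(K_i,K_j)\ge F_d(|\operatorname{tr}A|/d)$. Finally, take inputs $(\frac{1+s}2,\frac{1-s}2)$ and $(\frac12,\frac12)$ on $\{i,j\}$. As $s\to0$, their KL contraction ratio tends to $\Delta(K_i,K_j)$. ∎

For the next two lemmas, let $\ell(r,r')=\frac{(r-r')^2}{2(r+r')}$, with $\ell(0,0)=0$. A prime on a random variable denotes an independent copy.

**Lemma 2.** *Let $X$ be a finitely supported random unit vector satisfying (3). Let $K$ be any channel with finite output, and let $Y\sim K_X$. Then*
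$$\max_{x,x'}\Delta(K_x,K_{x'})\ge F_d\big(\mathbb E\,|\mathbb E[X\mid Y]|\big).$$

*Proof.* Let $\pi$ be the law of $Y$, and put $r_y(x)=K_x(y)/\pi(y)$ when $\pi(y)>0$. The weight $1-\langle X,X'\rangle$ is nonnegative and has mean $1$. So the maximum is at least
$$\sum_y\pi(y)\,\mathbb E\big[(1-\langle X,X'\rangle)\,\ell(r_y(X),r_y(X'))\big].\tag{4}$$

Fix $y$ and write $r=r_y(X)$. Then $\mathbb Er=1$ and $\mathbb E[rX]=\mathbb E[X\mid Y=y]=t_ye$ for some unit vector $e$ and $t_y\in[0,1]$. Decompose $X=Ue+V$ with $V\perp e$. We have $\ell(r,r')=\frac{r+r'}2-\frac{2rr'}{r+r'}$ and $\mathbb EV=0$, so
$$-\mathbb E[\langle V,V'\rangle\,\ell(r,r')]=2\int_0^\infty\big|\mathbb E[Vre^{-sr}]\big|^2\,ds\ \ge0.$$
The expectation in (4) is therefore at least $\mathbb E[(1-UU')\ell(r,r')]$. By Lemma 3, this is at least $F_d(t_y)$. Jensen's inequality completes the proof. ∎

**Lemma 3.** *Let $(U,r)$ be finitely supported, with $|U|\le1$, $\mathbb EU=0$, $\mathbb EU^2=1/d$, $r\ge0$, $\mathbb Er=1$ and $\mathbb E[rU]=t\in[0,1]$. Then*
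$$J:=\mathbb E[(1-UU')\,\ell(r,r')]\ \ge\ F_d(t).$$

*Proof.* Assume $t>0$. Put
$$v=1/d,\qquad b=1-t,\qquad C=(1-v)t+2v,\qquad W=U+v.$$
Then $F_d(t)=(1+v)t^2/C$ and $C-t=v(1+b)$. Define
$$N=\mathbb E[r(1-U)W],\quad D=\mathbb E[(1-U)W^2],\quad D_r=\mathbb E[r(1-U)W^2],\quad S=D_r+bD.$$
These all vanish in the extremal case $U\in\{1,-v\}$. In general $D,D_r\ge0$, while $N$ may have either sign. From $(1-U)W=v+(1-v)U-U^2$ we obtain
$$\mathbb E[(1-U)W]=0,\qquad \mathbb E[rU^2]=C-v-N,\qquad m_3:=\mathbb EU^3=v(1-v)-D.\tag{5}$$
We use one test function when $N$ is small and another when it is large.

**Case 1: $2v(1+b)N\le tS$.** By symmetry, $J=\mathbb E[(1+U)(1-U')\ell(r,r')]$. For every real $G$,
$$\ell(r,r')\ge(r-r')G-\tfrac12(r+r')G^2.$$
Take $G=sW$ with $s=t/C$. Since $\mathbb E(1-U')=1$ and $\mathbb E[(1-U')r']=b$,
$$J\ge s\,\mathbb E[(1+U)W(r-b)]-\tfrac{s^2}2\,\mathbb E[(1+U)W^2(r+b)].$$
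Substitute $1+U=2-(1-U)$ and use $W^2=(1+v)W-(1-U)W$. The two expectations become
$$2(1+v)t-N\qquad\text{and}\qquad2(1+v)C-2N-S.$$
Therefore
$$J\ge F_d(t)+\frac t{2C^2}\big[tS-2v(1+b)N\big]\ge F_d(t).$$

**Case 2: $2v(1+b)N>tS$.** Here $N>0$. If $d=1$, then $U=\pm1$ and $N=0$. So $v\le\frac12$, and it follows that
$$tS<(1+2vb)N.\tag{6}$$
Let $w=1-UU'$ and
$$G_1=\frac{U-U'}{1+v},\qquad G_2=\frac{U-U'}w,\qquad G=bG_1+tG_2.$$
When $w=0$ we have $U=U'$, and we set $G_2=0$.

Averaging over the primed variables gives $\mathbb E'[wG_1]=\mathbb E'[wG_2]=U$. Since $G$ is antisymmetric, $\mathbb E[w(r-r')G]=2t$. Cauchy–Schwarz then gives $t^2\le J\,\mathbb E[rwG^2]$. It suffices to prove $\mathbb E[rwG^2]\le C/(1+v)$.

Set
$$E_{ij}=(1+v)^2\,\mathbb E[rwG_iG_j]-(1+v)C.$$
Because $b+t=1$, the goal is $b^2E_{11}+2btE_{12}+t^2E_{22}\le0$.

We have $\mathbb E'[w(U-U')^2]=(1+2v)U^2+v-m_3U$ and $\mathbb E'(U-U')^2=U^2+v$. By (5),
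$$E_{11}=tD-(1+2v)N,\qquad E_{12}=-(1+v)N.\tag{7}$$

For $E_{22}$, use the identity $(U-U')^2=w^2-(1-U^2)(1-U'^2)$, and bound $1/w$ below by its tangent at $1-v^2$. This gives
$$wG_2^2\le w-\frac{(1-U^2)(1-U'^2)(1-2v^2+UU')}{(1-v^2)^2},$$
which also holds when $w=0$. Hence $\mathbb E[rwG_2^2]\le1-T/(1-v^2)^2$, where
$$T=(1-v)(1-2v^2)\,\mathbb E[r(1-U^2)]-m_3\,\mathbb E[rU(1-U^2)].$$
Writing $1+U=W+1-v$ and $U=W-v$, we find
$$\mathbb E[r(1-U^2)]=N+(1-v)b,\qquad \mathbb E[rU(1-U^2)]=D_r+(1-2v)N-v(1-v)b.$$
Now $D_r+(1-2v)N\ge0$, and $m_3=v(1-v)-D$ with $D\ge0$. Thus
$$m_3\,\mathbb E[rU(1-U^2)]\le v(1-v)\big[S+(1-2v)N-v(1-v)b\big],$$
and so
$$T\ge(1-v)^2\Big[N+(1-v^2)b-\frac{v}{1-v}S\Big].$$
Since $(1+v)^2-(1-v^2)b=(1+v)C$, we conclude that
$$E_{22}\le\frac v{1-v}S-N\le S-N.\tag{8}$$

Combining (7), (8) and $bD\le S$ gives
$$b^2E_{11}+2btE_{12}+t^2E_{22}\ \le\ tb^2D+t^2S-(1+2vb)N\ \le\ tS-(1+2vb)N.$$
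This is negative by (6). ∎

*Proof (of Theorem 2).* With probability $1-\gamma$, all $k$ calls to the erasure sampler ignore $x$. Convexity and data processing give $L_{K,k}\le\gamma h$.

Now let $K$ be any unbiased sampler, and let $\delta=d^{-1/3}$. Averaging over independent $X,X'$ and using (3), we find unit vectors $x,x'\in\mathcal Y$ with
$$\mathbb E_{K_{x'}}\langle x,Y\rangle^2+\mathbb E_{K_x}\langle x',Y\rangle^2+\langle x,o\rangle^2+\langle x',o\rangle^2\le4/d.$$
Under $K_x$, the variable $\langle x,Y\rangle$ is at most $1$ and has mean at least $\lambda-2\delta$. It therefore exceeds $\delta$ with probability at least $\lambda-3\delta$. Under $K_{x'}$, it exceeds $\delta$ with probability at most $4/(d\delta^2)=4\delta$.

Let $A$ be the event that some sample has $\langle x,Y\rangle>\delta$, and define $A'$ in the same way using $x'$. For $P_0=K_x^{\otimes k}$ and $P_1=K_{x'}^{\otimes k}$,
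$$P_0(A),\,P_1(A')\ge\gamma-3k\delta,\qquad P_1(A),\,P_0(A')\le4k\delta.$$

By convexity, $\varphi(\tau z)$ is at least both $h-\Gamma(1-z)$ and $h-\Gamma(1+z)$, and $h\le\Gamma$. Use the first bound on $A$, the second on $A'\setminus A$, and $\varphi\ge0$ elsewhere. Then (2) gives
$$L_{K,k}\ge h\,M(A\cup A')-\Gamma P_1(A)-\Gamma P_0(A')\ge\gamma h-11\Gamma k\delta.\qquad∎$$

*Proof (of Theorem 3).* The hypothesis gives $1/d=O(\lambda)$ and $\Psi(d\lambda)/d=\Theta(\lambda)$. It is therefore enough to determine $\inf_KL_K$ up to $o(\lambda)$.

**Independent coins.** Let $B^\mu$ output independent signs with means $\mu x_i$, where $\mu=m/d$ and $m=O(1)$. Its density with respect to the uniform distribution is
$$\prod_i(1+\mu x_iy_i)=\exp\big(\mu\langle x,y\rangle+O(1/d)\big).$$
This density lies between two positive constants. By Khintchine's inequality, it is within $O(d^{-1/2})$ of $1$ in $L^3$. Both properties pass to mixtures, and hence to the output densities $p,q$ of an admissible pair $P,Q$. Taylor expansion at $(1,1)$ gives
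$$H(PB^\mu,QB^\mu)=\tfrac12\alpha(\alpha-1)\|p-q\|_2^2+O(d^{-3/2}).$$

Since $\mathrm{TV}(P,Q)\le\tau$, each Fourier coefficient of $p-q$ of degree $j\ge1$ has absolute value at most $2\tau\mu^j$. Parseval's identity gives $\|p-q\|_2^2\le4\tau^2((1+\mu^2)^d-1)$. Thus
$$H(PB^\mu,QB^\mu)\le am^2/d+O(d^{-3/2}).\tag{9}$$
If $d\lambda\to\kappa<\infty$, then (1) and (2) give the matching lower bound for $B=B^\lambda$. So $dL_B\to a\kappa^2$.

**Upper bound.** Take $m=\min\{d\lambda,\kappa_*\}$, $\mu=m/d$ and $\omega=(\lambda-\mu)/(1-\mu)$. The sampler $K=\omega B^1+(1-\omega)B^\mu$ is unbiased. By convexity, data processing and (9),
$$L_K\le\omega h+am^2/d+O(d^{-3/2})=\Psi(d\lambda)/d+o(\lambda).$$

**Lower bound.** We may assume $L_K\le h\lambda$, since $\Psi(\kappa)\le h\kappa$. The functional $L_K$ is convex in $K$ and invariant under conjugation by signed permutations. After averaging over this group, we may assume that at each corner $x$ the output is $(x_iZ_i)_i$, where $Z\sim K_{\mathbf 1}$ is exchangeable and $\mathbb EZ_i=\lambda$.

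The average of $K_x$ over all corners is the uniform distribution $\mathcal U$. By (2) and convexity, $\Delta(K_{\mathbf 1},\mathcal U)\le h\lambda/a$. Any two distributions satisfy $\sum(\sqrt p-\sqrt q)^2\le2\Delta(p,q)$. So the triangle inequality gives, for every function $f$,
$$\|f\|_{L^2(K_{\mathbf 1})}\le\|f\|_{L^2(\mathcal U)}+\|f\|_\infty\sqrt{2h\lambda/a}.\tag{10}$$

Split the coordinates into a set $I$ of size $\lceil d^{0.9}\rceil$ and its complement $J$. Let $Z_I$ and $Z_J$ be the averages of $Z$ over these sets, and let $s=d^{-1/4}$. By (10),
$$\mathbb E\big[Z_J^2\,\mathbf 1\{|Z_J|\le s\}\big]\le\big(|J|^{-1/2}+O(s\sqrt\lambda)\big)^2=1/d+o(\lambda).\tag{11}$$

Given the overall average $\bar Z$, the coordinates in $I$ form a sample without replacement. Hoeffding's inequality (1963) gives $\Pr[|Z_I-\bar Z|>s/2]\le2e^{-|I|s^2/8}$. For large $d$ we also have $|Z_J-\bar Z|\le|Z_I-\bar Z|$. Hence
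$$\Pr[|Z_I-Z_J|>s]\le2e^{-d^{0.4}/8}=o(\lambda).\tag{12}$$

We apply (2) to $x=\mathbf 1$ and the corner $x'$ obtained by negating the coordinates in $J$. Let
$$\psi(g)=\max_{|z|\le1}\{zg-\varphi(\tau z)\}.$$
This function is even, with $\psi(g)\le g^2/(4a)$ and $\psi(\Gamma)=\Gamma-h$. If a function $g$ on the cube changes sign when the coordinates in $J$ are negated, then
$$L_K\ge\mathbb E_M[zg-\psi(g)]=\mathbb E[g(Z)-\psi(g(Z))].$$

For $\beta\in[0,h]$, choose
$$g(Z)=\begin{cases}\beta Z_J,&|Z_J|\le s,\\ \Gamma\operatorname{sgn}(Z_IZ_J),&|Z_J|>s.\end{cases}$$
This function is bounded and has the required symmetry. In the first case, $g-\psi(g)\ge\beta Z_J-\beta^2Z_J^2/(4a)$. In the second case, outside the event in (12), the two averages have the same sign, so $g-\psi(g)=h\ge\beta Z_J$. Using $\mathbb EZ_J=\lambda$, (11) and (12),
$$L_K\ge\beta\lambda-\frac{\beta^2}{4ad}-o(\lambda),$$
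uniformly in $K$ and $\beta$. Taking $\beta=\min\{2ad\lambda,h\}$ gives $L_K\ge\Psi(d\lambda)/d-o(\lambda)$. ∎
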